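# A Polynomial-time Algorithm for Learning Ising Models with an Order-optimal Number of Observed Spins per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of an Ising model on $d$ spins with $\ell_1$-width $\lambda$ when only $k$ spins of each sample can be observed. Two spins per sample identify the model, but learning from pairwise statistics is computationally hard. Jayakumar et al. (2026) showed that statistics of order $O(\lambda)$ allow polynomial-time learning, and the orders in between remained open. We determine the threshold up to an absolute constant. For $\lambda\ge7$, the number of spins per sample needed to estimate all couplings within $\varepsilon\le1/8$ in polynomial time is
$$\Theta\Big(\lambda+\frac{\ln(1/\varepsilon)}{\ln(2+\lambda^{-1}\ln(1/\varepsilon))}\Big),$$
unless $\mathbf{NP}=\mathbf{RP}$. Above the threshold, our algorithm uses $e^{O(\lambda)}\tilde O(d^2/(k\varepsilon)^2)$ samples, which is optimal in $d$, $k$ and $\varepsilon$ up to logarithmic factors. It builds on the algorithm-dependent sampling that Li et al. (2025) developed for online sparse linear regression. Below the threshold, even a single coupling is hard to estimate. The reduction combines moment matching, secret sharing, and a bounded-width encoding of hard constraints with exponentially small error.

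## 1 Introduction

Efficient algorithms for learning graphical models usually read every variable of every sample. Many experiments cannot supply such data. A recording device reaches only a few neurons at once, and a sensor network can synchronize only a few nodes. The experimenter can often choose which variables to measure together, but not how many.

We study this restriction for the Ising model
$$\mu(\mathbf x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad \mathbf x\in\{\pm1\}^d,$$
whose *width* is $\max_i\big(|\theta_i|+\sum_{j\ne i}|J_{ij}|\big)$. In each round, the learner chooses at most $k$ coordinates, possibly depending on earlier rounds. It then sees these coordinates of a fresh sample from $\mu$. Given a bound $\lambda$ on the width, it must estimate every $J_{ij}$ within $\varepsilon$.

For $k=d$, there are polynomial-time algorithms that use only logarithmically many samples in $d$ (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). For $k=2$, the learner can still estimate the sufficient statistics. However, recovering the parameters of a graphical model from its sufficient statistics is intractable in general (Bresler et al., 2014; Montanari, 2015). Jayakumar et al. (2026) began the study of the range between these extremes. They proved that, at fixed accuracy, the moments of order $O(\lambda)$ suffice for polynomial-time learning.

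Two gaps remain. First, to our knowledge no hardness result is known above order two, so three spins might suffice at every width. Second, a table of all moments of order $r$ is expensive to collect. Observing every $r$-tuple even once takes at least $(d/k)^r$ rounds. This leads to the following question.

> **Question.** How many spins per sample are necessary and sufficient for learning Ising models in polynomial time, and how many samples are needed with that budget?

### 1.1 Main Results

We answer the first part up to an absolute constant, and the second up to logarithmic factors for each fixed width. Let
$$\kappa=\lambda+\frac{\ln(1/\varepsilon)}{\ln(2+\zeta)},\qquad \zeta=\frac{\ln(1/\varepsilon)}{\lambda}.$$

- If $k\ge46\kappa$, our algorithm IS-LO learns all couplings from $O\big(\kappa^2e^{23\lambda}\frac{d^2}{k^2\varepsilon^2}\ln\frac d\delta\big)$ samples, with probability $1-\delta$. Its running time is nearly quadratic in $d$ (Theorem 1).
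- If $\lambda\ge7$, $\varepsilon\le1/8$ and $k\le\kappa/200$, there is no polynomial-time learner unless $\mathbf{NP}=\mathbf{RP}$ (Theorem 2). In particular, the order $O(\lambda)$ of Jayakumar et al. (2026) is optimal.
- Every learner needs $\Omega(d^2/(k\varepsilon)^2)$ samples. With unlimited computation, $k=2$ and polynomially many samples suffice, so the threshold is a computational one (Theorem 3).

| Result | Spins per sample | Samples | Time, for fixed $\lambda,\varepsilon$ |
|---|---|---|---|
| Klivans and Meka (2017) | $d$ | $e^{O(\lambda)}\tilde O(\varepsilon^{-4})$ | $\tilde O(d^2)$ |
| Jayakumar et al. (2026), moments tabulated directly | $O(\lambda)$, for fixed $\varepsilon$ | $d^{O(\lambda)}$ | $\mathrm{poly}(d)$ |
| **Theorem 1** | $k\ge46\kappa$ | $e^{O(\lambda)}\tilde O(d^2/(k\varepsilon)^2)$ | $\tilde O(d^2)$ |
| Bresler et al. (2014); Montanari (2015) | $2$ | – | intractable |
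| **Theorem 2** | $k\le\kappa/200$ | – | intractable |

*Table 1: Learning from limited observations. The fourth row refers to hardness of inverting sufficient statistics, in the settings of those papers.*

### 1.2 Technical Challenges and Contributions

Our starting point is the sampling scheme of Li et al. (2025). It spends part of the budget on attributes drawn in proportion to the current estimator, and spreads the rest evenly. A learner does not need a whole moment matrix, only its action on the current estimator.

The saving is much larger for Ising models, where the matrix is replaced by moment tensors of order $\Theta(\kappa)$. We draw a Poisson number of spins from the current estimator. One product of these spins estimates the contraction of all the tensors at once. The rest of the budget then only has to cover pairs. A final correction makes the bias of each coupling quadratic in the errors of the earlier estimators, which gives the rate $\varepsilon^{-2}$.

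For the lower bound, the reduction must answer the learner's queries about a model that it cannot sample. We proceed in three steps.

1. We construct two small distributions with the same low-order marginals. One has an edge between two distinguished spins and the other does not. The difference is absorbed by changing the weights of the neighbors' configurations.
2. We let the satisfiability of a formula select these weights. The selection works through entropy, since energy is visible in pairwise statistics. Secret sharing hides the computation from every small set of spins.
3. We remove the large couplings that enforce the computation. An inverse-polynomial error is not acceptable here, because the learner's running time is an arbitrary polynomial. We replace each spin by a ring of mean-field blocks. The ring has two stable phases, and correlations decay exponentially within each phase.

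### 1.3 Related Work

Sampling attributes according to the current weights goes back to Cesa-Bianchi et al. (2011) and Hazan and Koren (2012). The latter also use products of random length for analytic losses. The interaction screening loss is due to Vuffray et al. (2016). Goel et al. (2019) minimized it by stochastic multiplicative updates under independently missing entries, and Jayakumar et al. (2026) approximated it using low-order moments. Our product is a Poisson estimator (see Beskos et al., 2006). Our correction is a form of doubly robust odds-ratio estimation (Tchetgen Tchetgen et al., 2010).

Dasarathy et al. (2016) and Scarlett and Cevher (2017) studied active learning of graphical models with a budget on the total number of entries. Dasarathy (2019) limited the size of each measurement for Gaussian models. These works concern statistical cost.

Our reduction uses several known ideas. Bullins et al. (2016) used matching marginals for lower bounds under limited attribute observation. Bogdanov et al. (2008) encoded circuits in Markov random fields with hidden nodes, whereas every node can be observed in our setting. Our masking follows private circuits (Ishai et al., 2003) and the protocol of Chaum (1988). Representing a spin by the phase of a gadget with nearly independent ports follows Sly (2010).

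## 2 Notations and Preliminaries

### 2.1 Notations

Let $[d]=\{1,\dots,d\}$ and $J_{ji}=J_{ij}$. We write $\mathrm{TV}$ for total variation distance and $\mathbb I_E$ for the indicator of $E$. Let $\mathbf x^{(i)}$ be $\mathbf x$ with its $i$-th coordinate replaced by $1$. Define $\mathbf w_i^*\in\mathbb R^d$ by $w^*_{i,i}=\theta_i$ and $w^*_{i,j}=J_{ij}$ for $j\ne i$.

An *atom* is a pair $a=(j,\sigma)\in[d]\times\{\pm1\}$, and we set $f_{i,a}(\mathbf x)=\sigma x_ix^{(i)}_j$. A distribution $\mathbf q$ on atoms represents the vector $\mathbf w(\mathbf q)$ with entries $\lambda(q_{(j,1)}-q_{(j,-1)})$. Every vector of $\ell_1$-norm at most $\lambda$ has such a representation.

### 2.2 Bounded Width and Interaction Screening

**Assumption 1 (Bounded width).** A number $\lambda\ge1$ is known such that $\|\mathbf w_i^*\|_1\le\lambda$ for all $i$.

We assume throughout that $0<\varepsilon\le1/8$ and $k\le d$. An *$(\varepsilon,\delta)$-learner* outputs $\hat J$ with $\max_{i\ne j}|\hat J_{ij}-J_{ij}|\le\varepsilon$, with probability at least $1-\delta$, for every model satisfying Assumption 1.

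Given the other spins, $x_i$ has mean $\tanh h_i$, where $h_i=\langle\mathbf w_i^*,\mathbf x^{(i)}\rangle$. So each value of $x_i$ has conditional probability at least $e^{-2\lambda}/2$. Consequently, if $u(\mathbf x)$ does not depend on $x_j$ and $c$ is a constant, then
$$\mathbb E(u+cx_j)^2\ge e^{-2\lambda}\,(\mathbb Eu^2+c^2).\tag{1}$$

The interaction screening loss of node $i$ is the convex function
$$\mathcal L_i(\mathbf q)=\mathbb E\,e_i(\mathbf q,\mathbf x),\qquad e_i(\mathbf q,\mathbf x)=e^{-x_i\langle\mathbf w(\mathbf q),\mathbf x^{(i)}\rangle}=e^{-\lambda\sum_aq_af_{i,a}(\mathbf x)}.$$

## 3 Algorithm

### 3.1 Overview of Algorithm

The algorithm keeps a distribution $\mathbf q_i$ on atoms for each node $i$. This distribution is both the estimate of $\mathbf w_i^*$ and the rule for choosing which spins to observe. Data are collected in *sweeps*, each of which covers every pair of nodes. A screening stage minimizes all the losses $\mathcal L_i$ in parallel. A debiasing stage then freezes the distributions and corrects each coupling.

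We use the parameters
$$\alpha=\frac{\varepsilon e^{-10\lambda}}{32},\qquad \eta=\frac{\alpha e^{-3\lambda}}{10},\qquad T=\Big\lceil\frac{\ln(4d^2/\delta)}{\eta\alpha}\Big\rceil .$$
Let $m$ be the least integer with $m\ge4e\lambda$ and $(2e\lambda/m)^m\le\alpha$.

### 3.2 Sampling

To estimate $e_i(\mathbf q_i,\mathbf x)$, draw $N\sim\mathrm{Poisson}(\lambda)$. If $N>m$, set $E=0$. Otherwise, draw independent atoms $a_1,\dots,a_N$ from $\mathbf q_i$ and set
$$E=\prod_{r=1}^N\big(1-f_{i,a_r}(\mathbf x)\big).\tag{2}$$
This requires at most $m+1$ spins, including $x_i$, and they are chosen before $\mathbf x$ is seen.

Partition $[d]$ into $\lceil d/g\rceil$ groups of size at most $g=\lfloor k/(2m+2)\rfloor$.

> **Algorithm 1: SWEEP$(\mathbf q_1,\dots,\mathbf q_d)$**
>
> For each unordered pair of groups, including a group paired with itself:
> 1. Independently for each node $i$ in the two groups, draw the count and the atoms for (2).
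> 2. In one fresh sample, observe the two groups and the coordinates of all drawn atoms.
> 3. Evaluate (2) for each node in the two groups.

Each round observes at most $2g(m+1)\le k$ spins. We write $\mathbf x^{ij}$ for the sample assigned to the groups of $i$ and $j$, and $E_{ij}$ for the value of (2) for node $i$ on this sample. For $i\ne j$, the variables $E_{ij}$ and $E_{ji}$ are independent given $\mathbf x^{ij}$.

### 3.3 Screening

Start with uniform distributions $\mathbf q_{i,1}$. After sweep $s$, update each node $i$ and atom $a=(j,\sigma)$ by
$$g_{i,s,a}=-f_{i,a}(\mathbf x^{ij})E_{ij},\qquad q_{i,s+1,a}\propto q_{i,s,a}\,e^{-\eta g_{i,s,a}}.\tag{3}$$
After $T$ sweeps, set $\bar{\mathbf q}_i=\frac1T\sum_{s\le T}\mathbf q_{i,s}$ and $\hat{\mathbf w}_i=\mathbf w(\bar{\mathbf q}_i)$.

### 3.4 Debiasing

Run $\lceil8\ln(2d^2/\delta)\rceil$ batches of $\lceil\alpha^{-2}\rceil$ sweeps with the distributions $\bar{\mathbf q}_i$. For $i<j$, let $\hat\Gamma^\pm_{ij}$ be the median of the batch averages of $E_{ij}E_{ji}\,\mathbb I_{x^{ij}_ix^{ij}_j=\pm1}$. Output
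$$\hat J_{ij}=\hat w_{i,j}+\hat w_{j,i}+\tfrac12\ln\big(\hat\Gamma^+_{ij}/\hat\Gamma^-_{ij}\big),\tag{4}$$
or $0$ if either median vanishes. We call the resulting algorithm IS-LO (Interaction Screening with Limited Observations).

> **Algorithm 2: IS-LO$(k,d,\lambda,\varepsilon,\delta)$**
> 1. For $s=1,\dots,T$, call SWEEP$(\mathbf q_{1,s},\dots,\mathbf q_{d,s})$ and apply (3).
> 2. Compute all $\bar{\mathbf q}_i$ and $\hat{\mathbf w}_i$.
> 3. Compute all $\hat\Gamma^\pm_{ij}$ from repeated calls to SWEEP$(\bar{\mathbf q}_1,\dots,\bar{\mathbf q}_d)$.
> 4. Return (4).

## 4 Main Results

### 4.1 Error Bound for the Local Fields

The first lemma gives the properties of the sampling scheme. None of its bounds involves $d$.

**Lemma 1.** We have $m\le22\kappa$. For all $\mathbf q_i$ and $\mathbf x$, the estimator (2) satisfies
$$0\le E\le2/\alpha,\qquad 0\le e_i(\mathbf q_i,\mathbf x)-\mathbb E[E\mid\mathbf x]\le\alpha,\qquad \mathbb E[E^2\mid\mathbf x]\le e^{3\lambda}.$$

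**Lemma 2 (Estimation Error).** Let $k\ge46\kappa$ and $\Delta_i(\mathbf x)=\langle\hat{\mathbf w}_i-\mathbf w_i^*,\mathbf x^{(i)}\rangle$. With probability at least $1-\delta/2$, every $i\in[d]$ satisfies $\mathbb E_{\mathbf x\sim\mu}\,\Delta_i(\mathbf x)^2\le8e^{2\lambda}\alpha$.

By (1), this controls the couplings only at the scale $\sqrt\alpha$. The correction (4) brings the error down to the scale $\alpha$.

### 4.2 Sample Complexity of IS-LO

**Theorem 1.** Under Assumption 1, if $k\ge46\kappa$, then IS-LO is an $(\varepsilon,\delta)$-learner. It uses
$$O\Big(\kappa^2e^{23\lambda}\,\frac{d^2}{k^2\varepsilon^2}\ln\frac d\delta\Big)$$
samples and $e^{O(\lambda)}\tilde O(d^2/\varepsilon^2)$ arithmetic operations.

The exponent of $d$ is two at every width, whereas it grows with $\lambda$ when the moments are tabulated. No bound on the degree is needed. If every nonzero coupling exceeds $2\varepsilon$ in magnitude, thresholding $|\hat J_{ij}|$ at $\varepsilon$ recovers the graph.

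### 4.3 Computational Lower Bound

**Theorem 2.** Fix $\lambda\ge7$, $\varepsilon\in(0,1/8]$ and an integer $1\le k\le\kappa/200$. If some $(\varepsilon,1/3)$-learner observes $k$ spins per sample and runs in time polynomial in $d$, then $\mathbf{NP}=\mathbf{RP}$.

The degree of the polynomial may depend arbitrarily on $\lambda$, $\varepsilon$ and $k$. The proof uses the estimate of only one coupling.

**Remark 1.** For fixed $k$, polynomially many rounds give all moments of order at most $k$ to any prescribed inverse-polynomial accuracy. Theorem 2 therefore also applies to algorithms that receive such moments as input.

### 4.4 Discussion of Lower Bounds and Upper Bounds

The last theorem describes what is possible without a limit on computation.

**Theorem 3.**
(i) For $\delta<1/4$, every $(\varepsilon,\delta)$-learner needs at least $\frac{2d^2}{9k^2\varepsilon^2}\ln\frac1{4\delta}$ samples in the worst case.

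(ii) For $k=2$, there is an $(\varepsilon,\delta)$-learner that uses $e^{O(\lambda)}d^4\varepsilon^{-4}\ln(d/\delta)$ samples.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Spins per sample, in polynomial time | $\kappa/200$ | $46\kappa$ |
| Samples, for $k\ge46\kappa$ | $\Omega\big(\frac{d^2}{k^2\varepsilon^2}\ln\frac1{4\delta}\big)$ | $O\big(\kappa^2e^{23\lambda}\frac{d^2}{k^2\varepsilon^2}\ln\frac d\delta\big)$ |

*Table 2: Lower and upper bounds. The first lower bound assumes $\lambda\ge7$ and $\mathbf{NP}\ne\mathbf{RP}$.*

Some exponential dependence on $\lambda$ is necessary even for $k=d$ (Santhanam and Wainwright, 2012). We have not optimized the constant in the exponent.

## 5 Conclusion and Future Work

We have determined, up to a constant factor, how many spins must be observed together to learn an Ising model in polynomial time. At that budget, sampling from the current estimator gives a nearly optimal dependence of the sample size on $d$, $k$ and $\varepsilon$.

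Three questions remain. The first is the sharp constant in the threshold. The second is the threshold for graphs of bounded degree, since our hard instances contain many weak edges. The third is whether a polynomial-time learner can reach the sample bound of Theorem 1 when all observed sets are fixed in advance.

## Appendix A. Technical Lemmas

**Lemma 3 (Reweighting).** Let $P,Q$ be distributions on a finite set, and let $e^{-c}\le F\le e^c$. The distributions proportional to $FP$ and $FQ$ are within total variation $2e^{2c}\,\mathrm{TV}(P,Q)$.

*Proof.* Their distance is at most $\|FP-FQ\|_1/\|FP\|_1$. The numerator is at most $2e^c\,\mathrm{TV}(P,Q)$, and the denominator is at least $e^{-c}$. ∎

The next lemma hides one edge from all low-order marginals. For a vector $\mathbf y$ of spins, let $S(\mathbf y)$ be the sum of its entries.

**Lemma 4 (Moment Matching).** Let $t\ge2$, and let $(p,\beta,M)$ be one of the following:

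(i) $p=10t$, $\beta=2$ and $M=2$;

(ii) $p=2t+1$, $\beta\in(1,2]$ is rational, and $M=(40/(\beta-1))^{2t+2}$.

Put $K=\frac12\ln\beta$ and $J^*=\operatorname{artanh}(M^{-2})$. There are functions $W_0,W_1:\{\pm1\}^{2p}\to\mathbb Z_{\ge0}$, neither identically zero, such that the two distributions on $\{\pm1\}^{2p+2}$ given by
$$Q_b(\mathbf y,\mathbf y',v,v')\propto W_b(\mathbf y,\mathbf y')\exp\big(KvS(\mathbf y)+Kv'S(\mathbf y')+bJ^*vv'\big),\qquad b\in\{0,1\},$$
have the same marginal on every set of at most $t$ coordinates.

*Proof.* We first construct rational sequences $(\pi_w)_{w=0}^p\ne0$ and $(\rho_w)_{w=0}^p$ with $|\rho_w|\le M\pi_w$ and
$$\sum_w(v\pi_w-\rho_w)\beta^{vw}f(w)=0\quad\text{for }v=\pm1\text{ and all polynomials }f\text{ of degree at most }t.\tag{5}$$

**Case (i).** Let $l_0,\dots,l_t$ be the Lagrange basis for the nodes $0,\dots,t$. Define
$$A_w=1\ \ (9t\le w\le10t),\qquad A_j=-\sum_{w=9t}^{10t}l_j(w)\ \ (0\le j\le t),$$
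and set the other $A_w$ to zero. Then $\sum_wA_wf(w)=0$ whenever $\deg f\le t$. For $w\le p$,
$$|l_j(w)|\le\frac{p^t}{j!(t-j)!}\le\frac{(2p)^t}{t!}\le(20e)^t\le2^{6t}.$$
Hence $|A_j|\le2^{7t}$.

Let $P_w=2^{w-5t}A_w$, $\pi_w=P_w+P_{p-w}$ and $\rho_w=P_w-P_{p-w}$. Then
$$(\pi_w-\rho_w)2^w=2^{5t+1}A_{p-w},\qquad(\pi_w+\rho_w)2^{-w}=2^{1-5t}A_w,$$
which gives (5). For $w\ge9t$, we have $P_w\ge2^{4t}$ and $|P_{p-w}|\le2^{3t}\le P_w/4$. Therefore $\pi_w>0$ and $|\rho_w|\le2\pi_w$. The range $w\le t$ is symmetric, and both sequences vanish elsewhere.

**Case (ii).** Let $\pi_w=1$ and $\pi(z)=\sum_{w=0}^pz^w$. Let $\rho(z)=\sum_w\rho_wz^w$ be the Hermite interpolant of degree at most $2t+1$ for which $v\pi-\rho$ has a zero of order at least $t+1$ at $\beta^v$, for both $v=\pm1$. Its coefficients are rational. Applying $(z\,\mathrm d/\mathrm dz)^j$ at $\beta^v$ for $0\le j\le t$ gives (5).

Let $\Omega(z)=(z-\beta)^{t+1}(z-\beta^{-1})^{t+1}$. Hermite's formula reads
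$$\rho(x)=\sum_{v=\pm1}v\operatorname*{Res}_{z=\beta^v}\frac{\pi(z)}{\Omega(z)}\cdot\frac{\Omega(z)-\Omega(x)}{z-x}.$$
We bound each residue on the circle of radius $r=(\beta-\beta^{-1})/2\in[\frac{\beta-1}2,\frac34]$ around its pole. On these circles,
$$|z|\le3,\qquad|\Omega(z)|\ge r^{2t+2},\qquad|\pi(z)|\le3^{2t+2}/2.$$
The absolute values of the coefficients of $\Omega$ sum to at most $4.5^{t+1}$. So every coefficient in $x$ of the divided difference is at most $4.5^{t+1}3^{2t+1}$ in modulus. It follows that $|\rho_w|\le(20/r)^{2t+2}\le M$.

**Construction of the weights.** For $\mathbf y\in\{\pm1\}^p$ with $w$ positive entries, put $\pi(\mathbf y)=\pi_w/\binom pw$ and $\rho(\mathbf y)=\rho_w/\binom pw$. The average of a monomial $\chi$ of degree at most $t$ over all such $\mathbf y$ is a polynomial in $w$ of degree at most $t$. Also, $e^{KvS(\mathbf y)}=\beta^{vw-vp/2}$. Thus (5) gives
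$$\sum_{\mathbf y}v\pi(\mathbf y)e^{KvS(\mathbf y)}\chi(\mathbf y)=\sum_{\mathbf y}\rho(\mathbf y)e^{KvS(\mathbf y)}\chi(\mathbf y).\tag{6}$$
Take
$$W_1=\pi(\mathbf y)\pi(\mathbf y'),\qquad W_0=W_1+M^{-2}\rho(\mathbf y)\rho(\mathbf y')\ge0.$$
Fix $v,v'$ and apply (6) to both $\mathbf y$ and $\mathbf y'$. The measures
$$(1+M^{-2}vv')W_1e^{KvS(\mathbf y)+Kv'S(\mathbf y')}\quad\text{and}\quad W_0e^{KvS(\mathbf y)+Kv'S(\mathbf y')}$$
then give the same value to every monomial of degree at most $t$. In particular, they have the same positive mass. They normalize to $Q_1$ and $Q_0$, because $e^{J^*vv'}\propto1+M^{-2}vv'$. Multiplying $W_0$ and $W_1$ by a common denominator concludes the proof. ∎

A *ring* consists of $L\ge3$ cyclically ordered blocks of $D$ spins, where $8$ divides $D$. Any two spins in consecutive blocks have coupling $3/D$. There are no other couplings and no fields, so the width is $6$. Let $\mu_\circ$ be this Ising distribution. The *distance* between two sites is the cyclic distance between their blocks.

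**Lemma 5 (Ring).** There is a distribution $\nu$ of full support on ring configurations $\boldsymbol\tau$ with the following properties.

(a) If $s$ is a uniform sign independent of $\boldsymbol\tau\sim\nu$, the law of $s\boldsymbol\tau$ is within total variation $(D+1)^Le^{-D/2}+Le^{-D/20}$ of $\mu_\circ$.

(b) All sites have the same mean $\gamma\ge0.99$ under $\nu$.

(c) Conditioning $\nu$ on any values of any sites at distance at least $\ell$ from a site $i$ changes the law of $\tau_i$ by at most $2^{-\ell}$ in total variation.

(d) The $\nu$-probability of any partial assignment can be computed to $b$ bits of relative precision in time $\mathrm{poly}(L,D,b)$.

*Proof.* Let $N_l$ be the number of negative spins in block $l$. The weight of a configuration under $\mu_\circ$ is proportional to $\exp(-12\sum_lN_l+\frac{12}D\sum_lN_lN_{l+1})$. Put
$$\psi(j)=\min\{1,\max\{0,2-8j/D\}\},\qquad\phi(N)=\sum_{j=0}^{N-1}\psi(j).$$
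Then $\phi(N)=N$ for $N\le D/8$, and $0\le\phi\le D/4$. Define
$$\nu(\boldsymbol\tau)\propto\exp\Big(-12\sum_lN_l+\frac{12}D\sum_l\phi(N_l)\phi(N_{l+1})\Big).$$

**Part (d).** Sum over the configurations with given block counts. The total weight of a partial assignment becomes the trace of a product of $L$ explicit nonnegative matrices of size $D+1$.

**Part (b).** Consider a site in block $l$, and let $N'$ count the other negative spins of that block. The conditional log-odds of the value $-1$ are
$$-12+\frac{12}D\,\psi(N')\big(\phi(N_{l-1})+\phi(N_{l+1})\big)\le-6.\tag{7}$$
So the site is negative with conditional probability at most $e^{-6}$. The symmetry of $\nu$ now gives (b).

**Part (c).** We use Dobrushin's argument. Flipping one spin changes (7) by at most $12/D$ if the spin is in an adjacent block, and by at most $48/D$ if it is in the same block. Other spins have no effect. The logistic function has slope at most $e^{-6}$ on $(-\infty,-6]$. Hence the maximal influences $c_{ij}$ of site $j$ on the conditional law of site $i$ satisfy $\sum_jc_{ij}\le72e^{-6}<1/2$.

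Take two assignments of the conditioned sites. Run the two heat-bath chains on the free sites, updating the same site in both with an optimal coupling. A stationary law of the joint chain couples the two conditional distributions. Its disagreement probabilities satisfy $p_j\le\sum_{j'}c_{jj'}p_{j'}$ at every free site $j$. Iterating $\ell$ times from $i$ gives $p_i\le2^{-\ell}$. Averaging over one of the two assignments proves (c).

**Part (a).** Let $m_l=1-2N_l/D$ and $\omega(N)=\binom DNe^{3D(1-2N/D)^2}$. Let $\omega_*=\max_N\omega(N)\ge e^{3D}$. Under $\mu_\circ$, the profile $(N_l)_l$ has total weight
$$\prod_l\omega(N_l)\cdot\exp\Big(-\frac{3D}2\sum_l(m_l-m_{l+1})^2\Big).$$
Some constant profile has weight $\omega_*^L$.

Let $G$ be the event that $m_l\ge3/4$ for all $l$. A profile outside $G\cup(-G)$ has one of two features.

- Some $|m_l|<3/4$. Then $\omega(N_l)\le2^De^{27D/16}\le\omega_*e^{-D/2}$.
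- Some $|m_l-m_{l+1}|\ge3/2$. Then the exponential factor is at most $e^{-D/2}$.

There are $(D+1)^L$ profiles, so $\mu_\circ(G\cup(-G))\ge1-(D+1)^Le^{-D/2}$.

Under $\nu$, any $D/8$ given sites are all negative with probability at most $e^{-6D/8}$. Thus $\nu(G^c)\le L2^De^{-3D/4}\le Le^{-D/20}$. Finally, $\nu(\cdot\mid G)=\mu_\circ(\cdot\mid G)$, and $\mu_\circ$ is invariant under a global sign change. This proves (a). ∎

## Appendix B. Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Since $\ln(2+\zeta)\le\sqrt{2+\zeta}$, we have
$$\frac\kappa\lambda\ge1+\frac{\zeta}{\sqrt{2+\zeta}}\ge\sqrt{\frac{2+\zeta}2}.$$
Every $m'\ge21\kappa$ therefore satisfies $m'\ge4e\lambda$ and $\ln\frac{m'}{2e\lambda}\ge1+\frac12\ln(2+\zeta)$. Hence
$$m'\ln\frac{m'}{2e\lambda}\ge21\lambda+10\ln\frac1\varepsilon\ge\ln\frac1\alpha .$$
This shows $m\le\lceil21\kappa\rceil\le22\kappa$.

Clearly $0\le E\le2^m$. If $m-1<4e\lambda$, then $2^{m-1}\le e^{8\lambda}\le1/\alpha$. Otherwise, the minimality of $m$ gives $\alpha<(2e\lambda/(m-1))^{m-1}\le2^{-(m-1)}$. In both cases $E\le2/\alpha$.

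Let $\tilde E\ge E$ be the product (2) without the cutoff at $m$, and let $\bar f=\sum_aq_{i,a}f_{i,a}(\mathbf x)$. Each factor has mean $1-\bar f$ and second moment $2-2\bar f$. The Poisson generating function gives
$$\mathbb E[\tilde E\mid\mathbf x]=e^{-\lambda\bar f}=e_i(\mathbf q_i,\mathbf x),\qquad\mathbb E[\tilde E^2\mid\mathbf x]=e^{\lambda(1-2\bar f)}\le e^{3\lambda}.$$
The cutoff lowers the mean by at most
$$\sum_{N>m}\frac{(2\lambda)^N}{N!}\le\Big(\frac{2\lambda}m\Big)^m\sum_{N\ge0}\frac{m^N}{N!}=\Big(\frac{2e\lambda}m\Big)^m\le\alpha.\qquad∎$$

*Proof of Lemma 2.* Fix $i$ and drop it from the notation. Let $\mathbf q^*$ represent $\mathbf w^*$, and put $V=e^{3\lambda}$. Let $\mathbb E_s$ denote expectation given the sweeps before $s$. By Lemma 1,
$$\eta|g_{s,a}|\le\tfrac15,\qquad\mathbb E_sg_{s,a}^2\le V,\qquad\big|\mathbb E_sg_{s,a}-\lambda^{-1}\partial_a\mathcal L(\mathbf q_s)\big|\le\alpha.$$

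Define $Z_s=\langle\mathbf q_s-\mathbf q^*,\mathbf g_s\rangle-\eta\sum_aq_{s,a}g_{s,a}^2$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives
$$\eta Z_s\le\mathrm{KL}(\mathbf q^*\|\mathbf q_s)-\mathrm{KL}(\mathbf q^*\|\mathbf q_{s+1}).$$
Summing over $s$ yields $\sum_sZ_s\le\ln(2d)/\eta$.

Next, $|Z_s|\le\sum_a(2q_{s,a}+q^*_a)|g_{s,a}|$. So $\eta|Z_s|\le1$, and Jensen's inequality gives $\mathbb E_sZ_s^2\le9V$. Therefore $\mathbb E_se^{-\eta Z_s}\le\exp(-\eta\mathbb E_sZ_s+9\eta^2V)$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta/(2d)$,
$$\sum_s\mathbb E_sZ_s\le\sum_sZ_s+9\eta VT+\frac{\ln(2d/\delta)}\eta .$$
By convexity, $\mathbb E_sZ_s\ge\lambda^{-1}(\mathcal L(\mathbf q_s)-\mathcal L(\mathbf q^*))-2\alpha-\eta V$. Combining these bounds and using convexity again,
$$\frac{\mathcal L(\bar{\mathbf q})-\mathcal L(\mathbf q^*)}\lambda\le2\alpha+10\eta V+\frac{\ln(4d^2/\delta)}{\eta T}\le4\alpha .$$

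Averaging over $x_i$ given the other spins shows that
$$\mathcal L(\bar{\mathbf q})-\mathcal L(\mathbf q^*)=\mathbb E\,\frac{\cosh\Delta_i-1}{\cosh h_i}\ge\frac{e^{-\lambda}}2\,\mathbb E\Delta_i^2 .$$
Thus $\mathbb E\Delta_i^2\le8\lambda e^\lambda\alpha\le8e^{2\lambda}\alpha$. A union bound over $i$ concludes the proof. ∎

## Appendix C. Proof of Theorem 1

By Lemma 1, $k\ge2m+2$, so $g\ge k/(4m+4)$. One sweep uses at most $\lceil d/g\rceil^2=O(\kappa^2d^2/k^2)$ samples and $O(d^2m\ln d)$ operations. There are $O(e^{3\lambda}\alpha^{-2}\ln(d/\delta))$ sweeps. This gives the stated costs.

For correctness, condition on an outcome of the screening stage that satisfies Lemma 2. Fix $i<j$ and define
$$\Gamma^\pm=\mathbb E\big[e_i(\bar{\mathbf q}_i,\mathbf x)\,e_j(\bar{\mathbf q}_j,\mathbf x)\,\mathbb I_{x_ix_j=\pm1}\big].$$

**Analyzing the bias.** Write
$$\Delta_i=u+(\hat w_{i,j}-J_{ij})x_j,\qquad\Delta_j=u'+(\hat w_{j,i}-J_{ij})x_i .$$
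The functions $u,u'$ depend on neither $x_i$ nor $x_j$, and $|u|,|u'|\le2\lambda$. By (1) and Lemma 2, both have second moment at most $8e^{4\lambda}\alpha$.

Given the remaining spins, $(x_i,x_j)$ has law $Z^{-1}\exp(J_{ij}x_ix_j+Hx_i+H'x_j)$, where $H=h_i-J_{ij}x_j$ and $H'=h_j-J_{ij}x_i$. The normalizer satisfies $4\le Z\le4e^{2\lambda}$. Multiplying this law by $e_ie_j$ cancels $H$ and $H'$, which gives
$$\Gamma^\pm=2e^{\pm(J_{ij}-\hat w_{i,j}-\hat w_{j,i})}C^\pm,\qquad C^\pm=\mathbb E\,\frac{\cosh(u\pm u')}Z .$$
Using $\cosh z-1\le\frac12z^2e^{|z|}$, we obtain
$$0\le C^\pm-\mathbb EZ^{-1}\le\frac{e^{4\lambda}}8\,\mathbb E(u\pm u')^2\le4e^{8\lambda}\alpha\le\frac\varepsilon2\,\mathbb EZ^{-1}.$$
Consequently,
$$\Big|\hat w_{i,j}+\hat w_{j,i}+\tfrac12\ln\frac{\Gamma^+}{\Gamma^-}-J_{ij}\Big|=\tfrac12\Big|\ln\frac{C^+}{C^-}\Big|\le\frac\varepsilon4.\tag{8}$$

**Analyzing the sampling error.** By Lemma 1 and conditional independence, the variable averaged in Section 3.4 has mean within $2e^\lambda\alpha$ of $\Gamma^\pm$. Its second moment is at most $e^{6\lambda}$. By Chebyshev's inequality, each batch average is within $2e^{3\lambda}\alpha$ of its mean with probability at least $3/4$.

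Apply Hoeffding's inequality to the number of good batches, and take a union bound. With probability at least $1-\delta/2$, all pairs and both signs satisfy $|\hat\Gamma_{ij}^\pm-\Gamma^\pm|\le4e^{3\lambda}\alpha$. Since $\Gamma^\pm\ge e^{-4\lambda}/2$, the relative errors are at most $8e^{7\lambda}\alpha\le\varepsilon/4$. They change $\frac12\ln(\Gamma^+/\Gamma^-)$ by at most $\varepsilon/2$. Together with (8), this concludes the proof. ∎

## Appendix D. Proof of Theorem 2

Let $\varphi$ be a 3-CNF formula of length $n$, regarded as a function on $\{0,1\}^n$. We may assume that $n$ is large. We construct an Ising model of width at most $\lambda$ on $\mathrm{poly}(n)$ spins, including two distinguished spins $v,v'$. Their coupling $J_\varphi$ equals a constant $J^*>2\varepsilon$ if $\varphi$ is satisfiable, and equals $0$ otherwise.

We then show how to sample any $k$ spins of this model within total variation $O(2^{-n})$, in polynomial time and without knowing $J_\varphi$. Constants in this appendix may depend on $\lambda$, $\varepsilon$ and $k$.

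### D.1 Step 1: Choosing the parameters

Let $t=2k$. We choose a case of Lemma 4 such that
$$p\ln\beta+J^*\le\lambda,\qquad2\varepsilon<J^*\le1.\tag{9}$$

**Case 1: $k\le\lambda/15$.** Use (i). Then $1/4<J^*<0.26$, and $p\ln\beta+J^*\le20k\ln2+0.26\le15k\le\lambda$.

**Case 2: $k>\lambda/15$.** Since $k\le\kappa/200$ and $\lambda/200\le k/2$, we have
$$k\le\frac{\ln(1/\varepsilon)}{100\ln(2+\zeta)}.$$
Use (ii) with $\beta=1+1/N$ and $N=\lceil10k/\lambda\rceil\le1+\zeta$. Then $p\ln\beta\le(4k+1)/N\le\lambda/2$ and $J^*\le1\le\lambda/2$. Moreover,
$$\ln(2M^2)\le13k\ln(40N)\le91k\ln(2+\zeta)\le\ln(1/\varepsilon).$$
Hence $J^*>M^{-2}\ge2\varepsilon$.

Fix the resulting $K$, $W_b$ and $Q_b$, all of which have constant size. We write $Y=(\mathbf y,\mathbf y')$ and identify bits with spins.

### D.2 Step 2: A model with large couplings

**Selecting the weights.** Fix $B$ such that $W_0,W_1<2^B$. Build a NAND circuit of polynomial size with inputs $b\in\{0,1\}$, $\xi,\xi'\in\{0,1\}^n$, $c\in\{0,\dots,2^B-1\}$ and $Y$. It accepts exactly when $c<W_b(Y)$ and one of the following holds:

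- $b=0$ and $\xi=\xi'=0$;
- $b=1$ and $\varphi(\xi)=1$.

If $\varphi$ has $\#\varphi$ satisfying assignments, the number of accepted inputs with a given $Y$ is
$$W(Y)=W_0(Y)+2^n\,\#\varphi\cdot W_1(Y).\tag{10}$$

Introduce a variable for each wire, including the input wires, and separate *public* variables $Y$. Impose the following equations over $\mathbb F_2$:

- $z+z'z''+1=0$ for each gate with inputs $z',z''$ and output $z$;
- $z+1=0$ for the output wire;
- $z+Y_a=0$ for the input wire $z$ that carries the $a$-th bit of $Y$.

The solutions correspond bijectively to the accepted inputs.

**Masking the wires.** Replace each wire variable by the sum of $2t+1$ new bits, called its *shares*. Expand each equation, without cancellation, as $e_1+\dots+e_U=0$. Each monomial $e_i$ is the constant $1$, a public bit, a share, or a product of two shares. Every equation has $U>t$.

For each equation, add the following auxiliary bits.

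- For each monomial that is a product $uu'$, add a bit representing it, also denoted $e_i$. Its penalty is $uu'-2(u+u')e_i+3e_i$. This is zero if $e_i=uu'$, and at least one otherwise.
- Add bits $r_{ij}=r_{ji}$ for $i\ne j\in[U]$.
- For each $i\in[U]$, add an integer $c_i$ written with $\lceil\log_2(U+1)\rceil$ bits. Its penalty is $\big(e_i+\sum_{j\ne i}r_{ij}-2c_i\big)^2$, computed over the integers.

Let $\Phi$ be the sum of all penalties. It is a nonnegative, integer-valued quadratic polynomial in $n'=\mathrm{poly}(n)$ bits, with polynomially bounded coefficients.

We use one fact about parity constraints on a connected graph. Suppose the sum modulo $2$ of the incident edge bits is prescribed at each vertex. A solution exists exactly when the prescribed values have even sum, and the number of solutions is then independent of these values. It follows that shares and public bits extend to a zero of $\Phi$ exactly when they solve the equations. The number of extensions is the same for every solution.

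Define the Ising model
$$P\propto\exp\big(-(n+n')\Phi+KvS(\mathbf y)+Kv'S(\mathbf y')+J_\varphi vv'\big).$$

**Lemma 6.** Given $\varphi$, any $t$ spins of $P$ can be sampled in polynomial time within total variation $O(2^{-n})$.

*Proof.* The polynomial $\Phi$ has a zero, and the last three terms of the exponent are bounded by a constant. Hence $P(\Phi>0)=O(2^{n'}e^{-n-n'})=O(2^{-n})$. It suffices to treat $P^\circ=P(\cdot\mid\Phi=0)$.

Under $P^\circ$, the law of $(Y,v,v')$ is proportional to $W(Y)\exp(KvS(\mathbf y)+Kv'S(\mathbf y')+J_\varphi vv')$. By (10), this law is $Q_0$ if $\varphi$ is unsatisfiable, and is within $O(2^{-n})$ of $Q_1$ otherwise. By Lemma 4, any $t$ of these coordinates can be sampled from $Q_0$ in both cases.

Given all wire values and $(Y,v,v')$, the shares are uniform subject to their prescribed sums. So any $2t$ shares are uniform, mutually independent, and independent of $(Y,v,v')$.

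Given the shares and $(Y,v,v')$, the auxiliary bits of different equations are independent. Within an equation, assign the bit $e_i$ and the bits of $c_i$ to monomial $i$. Assign $r_{ij}$ to monomial $\min\{i,j\}$. Let $I\subsetneq[U]$ be the set of monomials to which the requested bits are assigned.

We claim that the bits $r_{ij}$ with an endpoint in $I$ are uniform subject only to the parity constraints at $I$. Indeed, any choice satisfying those constraints leaves a parity system on the complete graph on $[U]\setminus I$. Its prescribed values sum to $\sum_{i\le U}e_i=0$ modulo $2$. So every such choice has the same number of extensions.

These bits can therefore be sampled by linear algebra from $(e_i)_{i\in I}$ alone, and they determine $(c_i)_{i\in I}$. Over all equations, the requested spins are an efficiently sampled random function of at most $2t$ shares and at most $t$ coordinates of $(Y,v,v')$. Both can be sampled as shown above. ∎

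### D.3 Step 3: Reducing the width

Denote a configuration of $P$ by $\mathbf s$, and let $V_0$ be its set of spins other than $v,v'$. Split large coefficients into pieces to write
$$P(\mathbf s)\propto\exp\Big(\sum_eK_e\chi_e(\mathbf s)+J_\varphi s_vs_{v'}\Big),\qquad|K_e|\le\tfrac12 .$$
Each $\chi_e$ is a product of one or two distinct spins, at least one of which is in $V_0$. The terms involving $v$ or $v'$ have coefficient $K<1/2$ and are not split.

Number the terms $e=1,2,\dots$. Let $R=\mathrm{poly}(n)$ be at least $n$, $|V_0|$ and the number of terms. Set
$$\ell=5R,\qquad L=2\ell R,\qquad D=8R^3 .$$

Replace each $u\in V_0$ by a ring with these parameters, and keep $v,v'$ as single spins. If $u\in V_0$ occurs in $\chi_e$, the first site of block $2\ell e$ of its ring is a *port* of $e$. Distinct ports in one ring are at distance at least $2\ell$.

Let $n_e\in\{1,2\}$ be the number of ports of $e$. With $\gamma$ from Lemma 5, define $J_e$ by
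$$\gamma^{n_e}\tanh J_e=\tanh K_e.\tag{11}$$
We have $\gamma^2\ge0.98$ and $\tanh(2|K_e|)\ge1.6\tanh|K_e|$. So $J_e$ exists, and $|J_e|\le2|K_e|\le1$.

The final model $\mu$ has three kinds of terms:

- the internal couplings of the rings;
- the coupling $J_\varphi$ between $v$ and $v'$;
- each term $J_e\chi_e$, with its spins from $V_0$ replaced by the corresponding ports.

A ring site has width at most $7$. By (9), each of $v,v'$ has width at most $2Kp+J^*\le\lambda$. The number of spins is $d=|V_0|LD+2=\mathrm{poly}(n)$.

**Lemma 7.** Given $\varphi$, any $k$ spins of $\mu$ can be sampled in polynomial time within total variation $O(2^{-n})$.

*Proof.* The model $\mu$ is obtained by reweighting independent rings and uniform spins $v,v'$. The reweighting factor lies in $[e^{-R-1},e^{R+1}]$.

**Separating the phases.** Before reweighting, replace ring $u$ by $s_u\boldsymbol\tau_u$, with independent uniform signs $s_u$ and independent $\boldsymbol\tau_u\sim\nu$. By Lemma 5(a) and Lemma 3, this changes the reweighted law by $e^{-\Omega(R^3)}$. Let $\tau^e$ be the product of the $\tau$-values at the ports of $e$. The reweighting factor is now proportional to
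$$e^{J_\varphi s_vs_{v'}}\prod_e\big(1+\tanh(J_e)\chi_e(\mathbf s)\tau^e\big).$$

**Removing the distant ports.** Call a term *near* if one of its ports is in the same ring as a requested site and at distance less than $\ell$ from it. Call the other terms *far*. Each requested site makes at most one term near. Let $A$ consist of the requested ring sites and all ports of near terms, so that $|A|\le3k$. Write $\nu_A$ for the law of $\boldsymbol\tau_A$ before reweighting.

A port of a far term is at distance at least $\ell$ from every other port and every site of $A$ in its ring. Reveal these ports one at a time. By Lemma 5(c), we can replace them by signs of mean $\gamma$, independent of each other and of $\boldsymbol\tau_A$, at a cost of $2R2^{-\ell}$ before reweighting. By Lemma 3, the cost after reweighting is at most $4Re^{2R+2}2^{-5R}=O(2^{-n})$.

Now sum over these signs. By (11), each far term contributes $1+\tanh(K_e)\chi_e(\mathbf s)\propto e^{K_e\chi_e(\mathbf s)}$. The resulting law of $(\mathbf s,\boldsymbol\tau_A)$ is proportional to $P(\mathbf s)\,\mathcal K(\mathbf s,\boldsymbol\tau_A)$, where
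$$\mathcal K(\mathbf s,\boldsymbol\tau_A)=\nu_A(\boldsymbol\tau_A)\prod_{e\text{ near}}\frac{1+\tanh(J_e)\chi_e(\mathbf s)\tau^e}{1+\tanh(K_e)\chi_e(\mathbf s)} .$$

Each of the at most $k$ ratios lies in $[0,4]$. By (11), their product would have mean one if the ports were independent with mean $\gamma$. By Lemma 5(c), the joint law of these ports is within $2k2^{-\ell}$ of that product law. Hence $\sum_{\boldsymbol\tau_A}\mathcal K(\mathbf s,\boldsymbol\tau_A)=1+O(2^{-\ell})$, uniformly in $\mathbf s$. Up to error $O(2^{-n})$, we may therefore draw $\mathbf s\sim P$ and then draw $\boldsymbol\tau_A$ in proportion to $\mathcal K(\mathbf s,\cdot)$.

**Sampling.** A requested site $i$ in ring $u$ has value $s_u\tau_i$. Its near term, if there is one, involves $s_u$ and at most one other coordinate of $\mathbf s$. A request for $v$ or $v'$ involves one coordinate. So the kernel and the output together depend on at most $2k=t$ coordinates of $\mathbf s$, and these are determined by the request.

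Sample those coordinates by Lemma 6. By Lemma 5(d), the quantities $\gamma$, $\tanh J_e$ and $\nu_A$ can be computed to $\mathrm{poly}(n)$ bits. There are at most $2^{3k}$ values of $\boldsymbol\tau_A$, so it too can be sampled in polynomial time with error $O(2^{-n})$. ∎

### D.4 Step 4: Deciding satisfiability

Run the assumed learner on $d$ spins, and answer each request by an independent call to Lemma 7. There are $\mathrm{poly}(n)$ requests. Coupling the answers round by round shows that the transcript is within total variation $o(1)$ of a real interaction with $\mu$. So $|\hat J_{vv'}-J_\varphi|\le\varepsilon$ with probability at least $2/3-o(1)$.

Since $J^*>2\varepsilon$, comparing $\hat J_{vv'}$ with a fixed rational in $(\varepsilon,J^*-\varepsilon)$ decides whether $\varphi$ is satisfiable. Thus $\mathbf{NP}\subseteq\mathbf{BPP}$. By the self-reducibility of satisfiability, this implies $\mathbf{NP}=\mathbf{RP}$. ∎

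## Appendix E. Proof of Theorem 3

**Part (i).** Suppose the learner uses at most $n$ samples, and run it on the uniform distribution. Some pair $\{i,j\}$ is observed together at most $n\binom k2/\binom d2\le nk^2/d^2$ times in expectation.

Compare the uniform distribution with the model whose only nonzero parameter is $J_{ij}=3\varepsilon$. A round that observes both spins contributes $\ln\cosh(3\varepsilon)\le9\varepsilon^2/2$ to the KL divergence between the transcripts. Other rounds contribute nothing. The learner distinguishes the two models with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality therefore gives
$$\frac{9\varepsilon^2}2\cdot\frac{nk^2}{d^2}\ge\ln\frac1{4\delta}.$$

**Part (ii).** Estimate all first and second moments within $\xi=\varepsilon^2e^{-6\lambda}/(8\lambda d)$. By Hoeffding's inequality, $O(d^2\xi^{-2}\ln(d/\delta))$ rounds suffice. Output the couplings of any model $\mu'$ of width at most $\lambda$ whose moments are within $\xi$ of the estimates. With probability at least $1-\delta$, the true model is one such choice.

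The symmetrized KL divergence equals the inner product of the parameter difference and the moment difference. Hence $\mathrm{KL}(\mu\|\mu')\le4\lambda d\xi$. On the other hand, the chain rule, Pinsker's inequality and (1) give
$$\mathrm{KL}(\mu\|\mu')\ge\tfrac12\mathbb E_\mu(\tanh h_i-\tanh h_i')^2\ge\tfrac12e^{-4\lambda}\,\mathbb E_\mu(h_i-h_i')^2\ge\tfrac12e^{-6\lambda}(J_{ij}-J'_{ij})^2 .$$
Combining the two bounds yields $|J_{ij}-J'_{ij}|\le\varepsilon$ for all $i\ne j$. ∎
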